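# Convergence Rate of Approximate Solutions to Low Rank Reverse Convex Programs with Quadratic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Tuy and Nghia treats a reverse convex program of rank $m$ by relaxing its nonconvex constraint $\varphi(g(x))\le1$ by $\varepsilon$. We study the resulting error when the other constraints define a polytope in $R^n$, the components of $g$ are convex quadratic or affine, and $\varphi$ is locally a polynomial of bounded degree with a regular, monotone gradient. For fixed $m$ the error is $O(\varepsilon^{1/k})$ with $k=O(n^{m-1})$, and one fixed $\varphi$ attains this order of $k$. For a product of two positive convex quadratics the worst $k$ is exactly $2n+2$, or $2n+1$ among regular problems. On a regular problem of rank two, polyhedral annexation needs exponentially many cuts in $n$ to bring the objective error down to $1/4$.

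## 1. Introduction

The subject of this paper is the reverse convex program

$$\min\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}\tag{P}$$

studied by Tuy and Nghia [16]. Here $D\subset R^n$, $g=(g_1,\dots,g_m)$, and $\varphi$ is a continuous quasiconcave function on a convex set $Y\supset g(D)$, nondecreasing in its first $p$ variables. The number $m\ge2$ is the *rank*. We suppose that (P) is feasible, denote its optimal value and optimal set by $\gamma^*$ and $X^*$, and put $F=\varphi\circ g$. The problem is *regular* if every feasible point is a limit of points $x\in\operatorname{int}D$ with $F(x)<1$.

The algorithm of [16] looks for an *$\varepsilon$-approximate optimal solution*, that is, a point satisfying

$$x_\varepsilon\in D,\qquad F(x_\varepsilon)\le1+\varepsilon,\qquad \langle c,x_\varepsilon\rangle\le\gamma^*.$$

Remark 3 of [16] records, without a rate, that such points approach optimality as $\varepsilon\to0$. We say that (P) has *error order $k$* if, for some constant $C$ depending on the instance,

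$$\operatorname{dist}(x_\varepsilon,X^*)\le C\varepsilon^{1/k}\tag{1.1}$$

for all $\varepsilon>0$ and all $x_\varepsilon$. The objective error $\gamma^*-\langle c,x_\varepsilon\rangle$ is then $O(\varepsilon^{1/k})$ as well. Decomposition moves the global search to $R^m$, so one may hope that $k$ depends only on $m$. We examine this under the following assumptions.

**(B1)** $D$ is a polytope.

**(B2)** $g_1,\dots,g_p$ are convex polynomials of degree at most two, and $g_{p+1},\dots,g_m$ are affine.

**(B3)** For every $\bar x\in X^*$ with $F(\bar x)=1$, the function $\varphi$ coincides near $g(\bar x)$ with a polynomial of degree at most $e$, where $e\ge2$. Its gradient at $g(\bar x)$ is nonzero and has its first $p$ components positive.

The main special case is the convex multiplicative constraint of [10, 16] with quadratic factors:

$$\min\Big\{\langle c,x\rangle\ \Big|\ x\in D,\ \prod_{i=1}^m g_i(x)\le1\Big\},\qquad g_i>0\text{ on }D.\tag{1.2}$$

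Tuy [15] has pointed out that $\varepsilon$-approximate solutions can be misleading. Orders independent of $n$ are known for a concave constraint on a polytope [11], one quadratic constraint on a polyhedron [13], the trust region subproblem [8], and a fixed number of convex quadratic constraints [18]. None of these covers (1.2) with quadratic factors.

The general effective Łojasiewicz inequalities [1, 4, 9, 12] have exponents that grow exponentially with $n$. For two factors in (1.2), the one in [4] leads to $k=4\cdot9^{n-1}$. Grigoriev and Pasechnik [6] sample sets defined by a polynomial in $m$ quadratic forms in time $n^{O(m)}$, for fixed degree. This suggests a polynomial order, but gives neither its degree nor a lower bound. Cut counts that depend only on an effective dimension, such as those of [14], are expressed in terms of the approximation tolerance and do not address (1.1).

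We prove the following.

(1) Under (B1)–(B3), and for fixed $m$ and $e$, the error order is $O(n^{m-1})$. For each $m$, a fixed $\varphi$ with $e=2$ requires order $\Omega(n^{m-1})$.

(2) For (1.2) with two factors, under (B1) and (B2), the worst order is exactly $2n+2$. Among regular problems it is exactly $2n+1$.

(3) On an explicit regular problem with two quadratic factors, the stopping test of [16] cannot be passed with objective error at most $\delta\le1/4$ unless at least $\frac19(2\delta)^{1/2-n}-1$ cuts have been made.

Thus, with quadratic data, low rank makes the order polynomial in $n$ but does not remove the dependence on $n$. For $m\ge3$ the function $\varphi$ in (1) is a generalization of $y_1y_2$ other than the product, and our examples are not regular. The worst order for products of three or more factors remains open.

In Sec. 2 we reduce (1.1) to a gradient inequality in few variables. The upper bounds are derived in Sec. 3, and the matching examples are constructed in Sec. 4. Sec. 5 deals with the number of cuts.

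## 2. Basic Inequality and Reduction of Dimension

Let $k\ge2$. A smooth function $f$ has *order $k$ at $\bar x$* if, for some $\kappa>0$,

$$|\nabla f(x)|\ge\kappa\,|f(x)-f(\bar x)|^{1-1/k}\quad\text{for all }x\text{ near }\bar x.\tag{2.1}$$

Order $k$ implies every larger order. Noncritical points and nondegenerate critical points have order 2. An analytic function of one variable has order $k$ where $f-f(\bar x)$ has a zero of multiplicity $k$. The order is preserved when $f-f(\bar x)$ is multiplied by a smooth nonvanishing function, because the extra term in the gradient is $O(|f-f(\bar x)|)$.

Our first proposition is the standard passage from slopes to error bounds (see [7]).

**Proposition 1.** *Assume* (B1). *Suppose that, for every $\bar x\in X^*$ with $F(\bar x)=1$, the function $F$ is smooth near $\bar x$ and its restriction to every affine subspace through $\bar x$ has order $k$ at $\bar x$. Then* (P) *has error order $k$.*

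*Proof.* Let $D^*=\{x\in D\mid\langle c,x\rangle\le\gamma^*\}$ and $\psi=\max(F-1,0)^{1/k}$. The zero set of $\psi$ in the polytope $D^*$ is $X^*$. Every face of $D^*$ that meets a sufficiently small neighborhood of a point contains that point. Hence (2.1) and compactness give $\varepsilon_0,\kappa>0$ with the following property. If $x\in D^*$ and $1<F(x)\le1+\varepsilon_0$, then the gradient of $\psi$ along the smallest face containing $x$ has norm at least $2\kappa$.

For $\varepsilon\le\varepsilon_0$, let $x$ minimize $\psi(x)+\kappa|x-x_\varepsilon|$ over $D^*$. Then

$$\psi(x)+\kappa|x-x_\varepsilon|\le\psi(x_\varepsilon)\le\varepsilon^{1/k}.$$

If $\psi(x)>0$, minimality would bound the above gradient by $\kappa$, which is impossible. So $x\in X^*$ and $|x-x_\varepsilon|\le\varepsilon^{1/k}/\kappa$. For $\varepsilon>\varepsilon_0$, (1.1) follows from the boundedness of $D$. ■

The next proposition eliminates the strictly convex variables. Related results on inf-projections are given in [19].

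**Proposition 2.** *Write $x=(x',\xi)$. Let $L(\omega,x',\xi)$ be smooth and quadratic in $x'$ with positive definite Hessian, and put $V(\omega,\xi)=\min_{x'}L(\omega,x',\xi)$. Let $\omega(x)$ be a smooth map with $\nabla_\omega L(\omega(x),x)=0$, and put $f(x)=L(\omega(x),x)$. If $\bar x$ is a critical point of $f$, then $(\omega(\bar x),\bar\xi)$ is a critical point of $V$ with the same value. If $V$ has order $k$ there, then $f$ has order $k$ at $\bar x$.*

*Proof.* We have $\nabla f(x)=\nabla_xL(\omega(x),x)$. Let $\rho=|\nabla f(x)|$, and let $\hat x'$ minimize $L(\omega(x),\cdot,\xi)$. Near $\bar x$ we have $|x'-\hat x'|=O(\rho)$, and so

$$V(\omega(x),\xi)=f(x)+O(\rho^2),\qquad \nabla V(\omega(x),\xi)=\nabla_{(\omega,\xi)}L(\omega(x),\hat x',\xi)=O(\rho).$$

Taking $x=\bar x$ gives the first assertion. The inequality (2.1) for $V$ now gives $|f(x)-f(\bar x)|=O(\rho^{k/(k-1)}+\rho^2)$. Since $k\ge2$, the second assertion follows. ■

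The function $V$ will have large degree in only $m-1$ of its variables. We therefore need a version with two degrees of the theorem of D'Acunto and Kurdyka [4]. As in their proof, we follow a curve of minimal gradient.

**Proposition 3.** *Let $P(s,w)$ be a real polynomial of degree at most $N\ge1$ in $s\in R^d$ and at most $e\ge1$ in $w\in R^l$. At every point $P$ has order $2b$, where*

$$b=\binom{d+l}{d}(3N)^d(3e)^l.$$

*Proof.* Suppose that the point is $0$ and $P(0)=0$, and put $H=|\nabla P|^2$. By the classical Łojasiewicz inequality, $H\ge\kappa|P|^{\alpha_0}$ on a small closed cube $Z$ centered at $0$, with $\alpha_0<2$. We treat the points where $P>0$; the others are handled by considering $-P$.

For small $\lambda>0$ let $\mu(\lambda)=\min\{H\mid(s,w)\in Z,\ P=\lambda\}$. This function is semialgebraic, so $\mu(\lambda)\sim\kappa'\lambda^\alpha$ with $\kappa'>0$ and a rational $\alpha<2$. By semialgebraic selection [2], minimizers can be chosen along a semialgebraic analytic arc in the relative interior of one face of $Z$.

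Let $A$ be the complexified affine hull of this face. Let $\Sigma\subset A$ be the set where the differentials of $P|_A$ and $H|_A$ are linearly dependent. The arc lies in $\Sigma$ by the Lagrange rule. For all but finitely many complex $\lambda$, the hypersurface $A\cap\{P=\lambda\}$ is smooth and $\Sigma_\lambda=\Sigma\cap\{P=\lambda\}$ is the critical set of $H$ on it. So $H$ is constant on each irreducible component of $\Sigma_\lambda$.

The equations of $\Sigma_\lambda$ have degree at most $3N$ in $s$ and $3e$ in $w$. They become linear under the Segre–Veronese embedding of $\mathbb P^d\times\mathbb P^l$ of bidegree $(3N,3e)$, whose image has degree $b$. A linear section of a projective variety of degree $b$ has at most $b$ irreducible components, by the refined Bézout theorem [5]. Thus $H$ takes at most $b$ values on $\Sigma_\lambda$.

Let $Q(\lambda,\mu)$ be the irreducible polynomial that vanishes on the graph of $\mu$. The map $(P,H)$ sends the Zariski closure of the arc, which lies in $\Sigma$, onto a cofinite subset of $\{Q=0\}$. For generic $\lambda$ the roots of $Q(\lambda,\cdot)$ are therefore distinct values of $H$ on $\Sigma_\lambda$, and so $\deg_\mu Q\le b$. By the Newton polygon, the denominator of $\alpha$ is at most $b$. Hence $\alpha\le2-1/b$, which is (2.1) with $k=2b$. ■

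## 3. Upper Bounds

Fix $\bar x\in X^*$ with $F(\bar x)=1$, and an affine subspace through $\bar x$. By Proposition 1 it suffices to bound the order at $\bar x$ of the restriction of $F$ to this subspace. We may suppose that $\bar x$ is a critical point of the restriction.

Take $\bar x$ as the origin, and split the subspace into the common kernel of the Hessians of the $g_i$ and a complement. Along the kernel $g$ is affine. After discarding the directions on which $g$ does not depend, we have

$$g_i(x',\xi)=g_i(0)+2\langle b_i,x'\rangle+\langle x',A_ix'\rangle+B_i\xi .\tag{3.1}$$

Here $\dim x'=n'\le n$, and the map $B=(B_1,\dots,B_m)$ is injective, so $\dim\xi\le m$. By (B2), the matrix $A(t)=\sum t_iA_i$ is positive definite whenever $t_1,\dots,t_p>0$. For such $t$, with $b(t)=\sum t_ib_i$,

$$v(t):=\min_{x'}\langle t,g(x',0)\rangle=\langle t,g(0)\rangle-\langle b(t),A(t)^{-1}b(t)\rangle=\frac{P_1(t)}{P_0(t)}.\tag{3.2}$$

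By Cramer's rule, $P_0=\det A(t)$ and $P_1$ are forms of degrees $n'$ and $n'+1$.

**Theorem 1.** *Under* (B1)–(B3), *problem* (P) *has error order*

$$k=2\binom{3m}{m-1}(3e)^{2m+1}(3n+3)^{m-1}.$$

*Proof.* Apply Proposition 2 with

$$\omega=(t,y),\qquad L=\varphi(y)+\langle t,g(x)-y\rangle,\qquad\omega(x)=\big(\nabla\varphi(g(x)),\,g(x)\big).$$

Then $f=F$. By (B3), the Hessian in $x'$ is positive definite near $\omega(\bar x)$, and

$$V=\varphi(y)+\langle t,B\xi-y\rangle+v(t).$$

Some component of $\nabla\varphi(g(\bar x))$ is nonzero. So we may use local coordinates $t=\lambda\hat t(s)$, where $\hat t$ has this component equal to $1$ and its other components form $s\in R^{m-1}$. Since $v$ is homogeneous of degree one, $P_0(\hat t(s))(V-1)$ is a polynomial. Its degree is at most $n+1$ in $s$, and at most $e$ in the remaining variables $(\lambda,y,\xi)$, of which there are at most $2m+1$. The factor $P_0(\hat t(s))$ does not vanish at the point considered. Proposition 3 now gives the stated order. ■

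For two factors the order can be determined exactly.

**Theorem 2.** *Under* (B1) *and* (B2), *problem* (1.2) *with $m=2$ has error order $2n+2$. If it is regular, it has error order $2n+1$.*

*Proof.* The functions $F$ and $f=\sqrt{g_1g_2}$ have the same orders at $\bar x$. Apply Proposition 2 with $\omega=\tau>0$ and

$$L=\tfrac12(\tau g_1+g_2/\tau),\qquad \tau(x)=\sqrt{g_2(x)/g_1(x)},\qquad\bar\tau=\tau(\bar x).$$

Suppose first that $\xi$ is present in (3.1). Criticality in $\xi$ gives $B_2=-\bar\tau^2B_1$, so $\xi$ is a scalar and $B_1\ne0$. Then $V$ is the sum of a function of $\tau$ and $\frac12(\tau-\bar\tau^2/\tau)B_1\xi$. Its Hessian at the critical point has determinant $-B_1^2\neq0$, so the order is 2.

If $\xi$ is absent, (3.2) gives

$$V(\tau)-1=\frac{Q(\tau)}{2\tau P_0(\tau^2,1)},\qquad Q(\tau)=P_1(\tau^2,1)-2\tau P_0(\tau^2,1).$$

The polynomial $Q$ has degree at most $2n'+2$. It is not zero, because its odd part is negative for $\tau>0$. So its zero at $\bar\tau$ has multiplicity at most $2n+2$, which proves the first assertion.

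Suppose that the multiplicity is $2n+2$. Then $n'=n$, so the subspace is all of $R^n$, and $Q=\kappa(\tau-\bar\tau)^{2n+2}$. From $Q(\bar\tau)-Q(-\bar\tau)<0$ we get $\kappa>0$. Hence $V\ge1$ for all $\tau>0$, and so $g_1g_2\ge1$ on $D$. The problem is then not regular. ■

## 4. Examples Attaining the Bounds

Put $d=m-1$. Let $\Delta\subset R^d$ be a regular simplex whose vertices $\nu_1,\dots,\nu_m$ are unit vectors. It contains the ball of radius $1/d$ about $0$. For $u\in\Delta$, let $t(u)$ be its barycentric coordinates, and set

$$\sigma=\sigma(u)=\sqrt{1-|u|^2},\qquad z=\frac u{1+\sigma}.$$

Conversely, $u=2z/(1+|z|^2)$ and $\sigma=(1-|z|^2)/(1+|z|^2)$. On the open positive orthant $Y$ define

$$\varphi_m(y)=\min\Big\{\frac{\langle t(u),y\rangle^2}{\sigma(u)^2}\ \Big|\ u\in\Delta,\ |u|<1\Big\}.\tag{4.1}$$

The minimum exists because the ratio tends to infinity at the vertices. The function $\sqrt{\varphi_m}$ is concave and nondecreasing, being a minimum of linear functions with nonnegative coefficients.

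Let $J$ be the $m\times m$ matrix of ones. Then $\sigma^2=\frac md\langle t,(J-I)t\rangle$. If the minimum in (4.1) is attained in $\operatorname{int}\Delta$, the Lagrange rule gives $(J-I)^{-1}y>0$. On the open set defined by this inequality, the reverse Cauchy–Schwarz inequality for the Lorentzian form $J-I$ yields

$$\varphi_m(y)=\frac dm\langle y,(J-I)^{-1}y\rangle=\frac1m\Big[\Big(\sum y_i\Big)^2-d\sum y_i^2\Big].\tag{4.2}$$

The gradient is positive on this set. In particular, $\varphi_2(y)=y_1y_2$.

In both examples we construct a function $\Lambda(u,x)$ that is affine in $u$, and set $g_i(x)=\Lambda(\nu_i,x)$. Then $\langle t(u),g(x)\rangle=\Lambda(u,x)$, and consequently

$$F(x)\le1\iff\Lambda(u,x)\le\sigma(u)\ \text{ for some }u\in\Delta\text{ with }|u|<1.\tag{4.3}$$

Let $\Gamma(u)=\sum u_i\Gamma_i$, where the $\Gamma_i$ are symmetric matrices satisfying $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. For $d=1$ take $\Gamma(u)=u$. In general, tensor products of the two real Pauli matrices give such matrices of size $2^d$. We have $|\Gamma(u)a|=|u||a|$. Our building block is the form

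$$\beta_u(a,b)=|a|^2+|b|^2-2\langle b,\Gamma(u)a\rangle,$$

which is positive semidefinite for $|u|\le1$. Expanding the squares shows that

$$\beta_u(a,b)=\sigma^2|a|^2+|b-\Gamma(u)a|^2,\tag{4.4}$$

$$\beta_u(a,b)=\sigma(|a|^2-|b|^2)+(1+\sigma)|b-\Gamma(z)a|^2.\tag{4.5}$$

The first term of (4.5) telescopes along a chain of such forms. This is the classical continued fraction for the square root [17], written as a quadratic minimization.

**Example 1.** Let $\theta\in\{0,\frac12\}$ and $x_0=1$. Minimize $-x_1$ over $D=[-1,1]^n$ subject to $g_1g_2\le1$, where

$$g_1=\sum_{j=0}^{n-1}(x_j+x_{j+1})^2+(1-\theta)x_n^2,\qquad g_2=\sum_{j=0}^{n-1}(x_j-x_{j+1})^2+(1+\theta)x_n^2.$$

Both functions are positive and strictly convex.

**Theorem 3.** *The unique optimal solution of Example 1 is $0$. For all small $\varepsilon$ there is an $x_\varepsilon$ with objective error at least $\kappa\varepsilon^{1/k}$, where $\kappa>0$ is a constant, $k=2n+2$ for $\theta=0$, and $k=2n+1$ for $\theta=\frac12$. In the latter case the problem is regular. Thus both orders in Theorem 2 are best possible.*

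*Proof.* Take $\nu_1=-1$, $\nu_2=1$ and

$$\Lambda(u,x)=\sum_{j=0}^{n-1}\beta_u(x_j,x_{j+1})+(1+\theta u)x_n^2.$$

With $r_j=x_j-zx_{j-1}$, (4.5) gives

$$\Lambda-\sigma=(1+\sigma)\Phi_z(x),\qquad\Phi_z(x)=\sum_{j=1}^nr_j^2+z(z+\theta)x_n^2.\tag{4.6}$$

By (4.3), a point $x\in D$ is feasible if and only if $\Phi_z(x)\le0$ for some $|z|<1$. The point $x^z=(z,z^2,\dots,z^n)$ satisfies

$$\Phi_z(x^z)=z^{2n+1}(z+\theta).\tag{4.7}$$

For $\theta=0$, feasibility forces $x=x^z$ and $z=0$.

For $\theta=\frac12$, it forces $-\frac12\le z\le0$. If also $x_1\ge0$, then $|x_1|\le|r_1|$. Since $x_n=z^{n-1}x_1+\sum_{j\ge2}z^{n-j}r_j$, the Cauchy–Schwarz inequality gives $x_n^2\le\frac43\sum r_j^2$. As $z(z+\frac12)\ge-\frac1{16}$, all the $r_j$ vanish. Hence $x_1=z=0$ and $x=0$.

So $X^*=\{0\}$ in both cases. For small $z>0$, the point $x^z$ has objective value $-z$, and (4.7) gives $F(x^z)\le(\Lambda/\sigma)^2\le1+Cz^k$. This proves the lower bound on the error.

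It remains to prove regularity for $\theta=\frac12$. Let $x\in D$ satisfy $\Phi_z(x)\le0$. If $-\frac12<z<0$, then $\Phi_z(x^z)<0$ and $x^z\in\operatorname{int}D$. The function $\Phi_z$ is convex because $\Lambda(u,\cdot)$ is convex. So the segment $(x,x^z]$ consists of interior points with $F<1$. If $z\in\{0,-\frac12\}$, then $x=x^z$, which is a limit of points $x^{z'}$ with $-\frac12<z'<0$. ■

For higher rank we make $\min_x\Lambda(u,x)$ touch $\sigma(u)$ to high order along a whole sphere. The minimizer will carry the powers of each coordinate of $z$. This allows us to impose, in the $d$ parameters, the familiar chain $z_{l+1}\approx z_l^q$ that produces large Łojasiewicz exponents (see [9]).

**Example 2.** Let $m\ge3$, $q\ge2$ and $r=1/(4d)$. Put

$$\sigma_0=\frac{1-r^2}{1+r^2},\qquad h=|z|^2-r^2,\qquad w=\frac{\sigma_0-\sigma}{\sigma_0+\sigma}.$$

Then $w=O(h)$, and $w=0$ only if $h=0$.

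Let $W=(R^{2^d})^d$. The matrix $\Gamma(u)$ acts on each of the $d$ blocks of $W$. Let $S=\operatorname{diag}(\Gamma_1,\dots,\Gamma_{d-1},I)$, and fix a unit vector $\mathbf e\in R^{2^d}$. The variable $x$ consists of the vectors

$$a_1,\dots,a_q,\quad b_1,\dots,b_{q-1},\quad\xi_0,\dots,\xi_{q-1}\ \in W.$$

We set $a_0=(\mathbf e,\dots,\mathbf e)/\sqrt d$, $b_0=a_q$ and $b_q=0$. Define

$$\Lambda(u,x)=\sum_{j=0}^{q-1}\beta_u(a_j,Sa_{j+1})+\frac1{2\sigma_0}\sum_{j=0}^{q-1}\Big[\beta_u(b_j+b_{j+1},\xi_j)+\sigma_0^2|b_j-b_{j+1}|^2\Big]+\sum_{l=1}^{d-1}f_l(x)^2,\tag{4.8}$$

where the $f_l$ are affine functions specified below.

For $|z|\le1$ let $x(z)$ be the point given by

$$a_{j+1}=S\Gamma(z)a_j,\qquad b_j=w^ja_q\quad(1\le j<q),\qquad\xi_j=\Gamma(u)(b_j+b_{j+1}).$$

Write $\alpha_j^l(x)=\sqrt d\,\langle\mathbf e,a_j^l\rangle$, where $a_j^l$ is block $l$ of $a_j$. Since $\Gamma(z)^2=|z|^2I$, we have $\alpha_2^d(x(z))=|z|^2$.

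For $l<d$, the matrix $T=\Gamma_l\Gamma(z)$ satisfies $\langle\mathbf e,T\mathbf e\rangle=z_l$ and $T^2=2z_lT-|z|^2I$. At $x(z)$, therefore,

$$\alpha_0^l=1,\qquad\alpha_1^l=z_l,\qquad\alpha_{j+1}^l=2z_l\alpha_j^l-|z|^2\alpha_{j-1}^l.$$

For $|z|=r$ these are polynomials in $z_l$ of exact degree $j$. So a linear combination $\pi_l(x)$ of $\alpha_0^l,\dots,\alpha_q^l$ satisfies

$$\pi_l(x(z))=z_l^q+hR(z_l,h),$$

with a polynomial $R$ that does not depend on $l$. We put

$$f_l=\alpha_1^{l+1}-\pi_l\quad(1\le l\le d-2),\qquad f_{d-1}=(R(0,0)+1)(\alpha_2^d-r^2)-\pi_{d-1}.$$

Finally, take $\varphi=\varphi_m$, $g_i=\Lambda(\nu_i,\cdot)$, $\langle c,x\rangle=-\alpha_1^1(x)$ and $D=[-2,2]^n$. Here $n$ is any integer with $n\ge3d2^dq$; the surplus variables are unused.

**Theorem 4.** *In Example 2 the $g_i$ are positive convex quadratics, and* (B1)–(B3) *hold with $p=m$ and $e=2$. For all small $\varepsilon$ there is an $x_\varepsilon$ with objective error at least $\kappa\varepsilon^{1/k}$, where $\kappa>0$ is a constant and*

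$$k=2q^{m-1}.$$

*Hence, for fixed $m\geq3$, the worst error order among the problems with $\varphi=\varphi_m$ that satisfy* (B1)–(B3) *with $e=2$ is $\Theta(n^{m-1})$.*

*Proof.* Every term of (4.8) is convex in $x$. We apply (4.5) to the first sum. To the second sum we apply (4.4) and then the identity

$$\sigma^2|a+b|^2+\sigma_0^2|a-b|^2=2\sigma\sigma_0(|a|^2-|b|^2)+(\sigma+\sigma_0)^2|b-wa|^2.$$

The telescoping terms add up to $\sigma(|a_0|^2-|a_q|^2)+\sigma|b_0|^2=\sigma$. So for all $u\in\Delta$,

$$\begin{aligned}\Lambda-\sigma={}&(1+\sigma)\sum_j|Sa_{j+1}-\Gamma(z)a_j|^2+\frac1{2\sigma_0}\sum_j|\xi_j-\Gamma(u)(b_j+b_{j+1})|^2\\&+\frac{(\sigma+\sigma_0)^2}{2\sigma_0}\sum_j|b_{j+1}-wb_j|^2+\sum_lf_l(x)^2.\end{aligned}\tag{4.9}$$

At $x(z)$ we have $|a_q|=|z|^q$, and (4.9) reduces to

$$\Lambda-\sigma=\frac{(\sigma+\sigma_0)^2}{2\sigma_0}\,w^{2q}|z|^{2q}+\sum_lf_l(x(z))^2.\tag{4.10}$$

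*The feasible set.* If (4.9) vanishes, then $x=x(z)$, and by (4.10) either $z=0$ or $h=0$. Neither is possible at a vertex of $\Delta$, where $|z|=1$. Hence $g_i>0$.

When $h=0$, the equations $f_l=0$ read $z_{d-1}^q=0$ and $z_{l+1}=z_l^q$. They force $z_1=\dots=z_{d-1}=0$. By (4.3), every feasible point therefore has objective value $0$. The point $x(z)$ with $z=(0,\dots,0,r)$ is feasible, since every $x(z)$ lies in $D$. Thus $\gamma^*=0$.

At a feasible point the minimum in (4.1) is attained with $|u|\le2r<1/d$, that is, in $\operatorname{int}\Delta$. So (B3) follows from (4.2).

*The approximate solutions.* Near $(0,\dots,0,r)$ we use the coordinates $s=z_1$, $z_2,\dots,z_{d-1}$ and $h$. The equations $f_l(x(z))=0$ become

$$z_{l+1}=z_l^q+hR(z_l,h)\quad(1\le l\le d-2),\qquad h\,[1+R(0,0)-R(z_{d-1},h)]=z_{d-1}^q.$$

At the origin their Jacobian with respect to $(z_2,\dots,z_{d-1},h)$ is triangular with unit diagonal. They therefore define an analytic curve $z(s)$ through $(0,\dots,0,r)$.

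The last equation gives $h=O(|z_{d-1}|^q)$. Going backwards, whenever $h=O(|z_{l+1}|^q)$, equation $l$ gives $z_{l+1}=O(|z_l|^q)$, and so $h=O(|z_l|^q)$. Altogether $h=O(|s|^{q^{d-1}})$. By (4.10), along the curve we have

$$\Lambda-\sigma=O(s^{2q^d}),\qquad\langle c,x(z(s))\rangle=-s.\tag{4.11}$$

For small $s>0$ the corresponding $u$ lies in $\Delta$, so $F\le(\Lambda/\sigma)^2\le1+Cs^{2q^d}$. This proves the lower bound on the error. The last assertion follows from Theorem 1 and the choice $q=\lfloor n/(3d2^d)\rfloor$. ■

*Remark 1.* The restriction to quadratic data cannot be dropped, even for two factors. Let $n\ge2$, take variables $x_1,\dots,x_{n-1},\xi$, and put $x_n=0$. Define

$$g_1=1+x_1,\qquad \rho=1-g_1\xi,\qquad G=\sum_{j=1}^{n-1}(x_{j+1}-x_j^2)^2,\qquad g_2=\xi(1+\rho)+2\rho^2+G.$$

The quartic $g_2$ equals $1/g_1+(2-1/g_1)\rho^2+G$. Its Hessian at $(0,\dots,0,1)$ is therefore positive definite, and $g_2$ is convex and positive on a small cube $D$ about this point. Since

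$$g_1g_2=1+(2g_1-1)\rho^2+g_1G,$$

the center is the only feasible point. On the curve $x_j=s^{2^{j-1}}$, $\xi=1/(1+s)$, the product is $1+O(s^{2^n})$. With objective $-x_1$, the error order is thus at least $2^n$.

## 5. The Number of Cuts in Polyhedral Annexation

The algorithm of [16] accepts an incumbent value $\gamma$ only when it has built a polyhedron $\Pi$ satisfying

$$\{g(x)\mid x\in D,\ \langle c,x\rangle\le\gamma\}\ \subset\ \Pi\ \subset\ \{y\in Y\mid\varphi(y)\ge1+\varepsilon\}.\tag{5.1}$$

For $p=m$ its initial polyhedron has one vertex, and each cut adds at most one more.

By (5.1), $\gamma$ is smaller than the objective value of every point of $D$ with $F<1+\varepsilon$. The errors in Theorems 3 and 4 are therefore incurred by every run that passes this test. They can be reduced by decreasing $\varepsilon$, but the following packing argument shows the cost of doing so.

**Proposition 4.** *Let $\Pi\subset\{y\in Y\mid\varphi_m(y)\ge1\}$ be a polyhedron, and let $\eta>0$. Let $U\subset\Delta$ be a set whose first coordinates cover an interval of length $\ell$. Suppose that for each $u\in U$ some $y\in\Pi$ satisfies $\langle t(u),y\rangle\le\sigma(u)+\eta$. Then $\Pi$ has at least $\ell/\sqrt{8\eta}$ vertices.*

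*Proof.* Since $\Pi$ lies in the positive orthant and $t(u)\ge0$, the point $y$ can be taken to be a vertex. For a fixed vertex $y$, the function $\chi(u)=\langle t(u),y\rangle-\sigma(u)$ is nonnegative on $\Delta$, and $\chi(u)-\frac12|u|^2$ is convex. If $\chi(u)\le\eta$ and $\chi(u')\le\eta$, then

$$0\le\chi\Big(\frac{u+u'}2\Big)\le\eta-\frac18|u-u'|^2.$$

So each vertex accounts for a subset of $U$ of diameter at most $\sqrt{8\eta}$. ■

**Theorem 5.** *Let a polyhedron $\Pi$ satisfy* (5.1) *for some $\varepsilon\ge0$ and some $\gamma\ge\gamma^*-\delta$.*

(i) *In the regular problem of Example 1, with $\theta=\frac12$ and $0<\delta\le\frac14$, the polyhedron $\Pi$ has at least $\frac19(2\delta)^{1/2-n}$ vertices.*

(ii) *In Example 2, for all sufficiently small $\delta$, it has at least $\kappa\,\delta^{\,1-q^{m-1}}$ vertices, where $\kappa>0$ depends only on the instance.*

*Proof.* (i) For $\delta\le z\le2\delta$ we have $g(x^z)\in\Pi$. By (4.6) and (4.7), the hypothesis of Proposition 4 holds with $\eta=2(2\delta)^{2n+1}$. Since $du/dz\ge\frac{24}{25}$ for $0\le z\le\frac12$, we may take $\ell=\frac{24}{25}\delta$. Then $\ell/\sqrt{8\eta}=\frac3{25}(2\delta)^{1/2-n}$, which exceeds the stated bound.

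(ii) Use the points $x(z(s))$ with $\delta\le s\le2\delta$. By (4.11) we may take $\eta=O(\delta^{2q^d})$. Since $u_1=2s/(1+|z|^2)$, we may take $\ell=\delta$ when $\delta$ is small. ■

*Remark 2.* For $\delta=\frac14$, part (i) gives more than $2^n/13$ vertices, although the rank is two and the objective ranges only over $[-1,1]$. The bound concerns the certificate (5.1) itself. It holds for every choice of tolerance, starting point, order of cuts and local search.

*Remark 3.* For the product of $m\ge3$ positive convex quadratics on a polytope, the worst error order is at least $2n+2$, by Example 1 with additional factors equal to $1$. It is $O(n^{m-1})$ by Theorem 1. The upper bound has the same order as the number of complex critical points of a generic such product [3]. We do not know whether convex factors can attain it.
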